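\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hZ}{\hat Z}

\begin{document}

\title[Optimal truncation bias of Cox process weights]{The optimal truncation bias of Cox process weights computed from point evaluations of a diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Particle filters for Cox process observations need non-negative estimates of $\exp(-\int_0^T\lambda(X_t)dt)$. Jin, Singh and Chopin truncate Poisson estimates at zero and show that the bias is exponentially small. We determine how small it can be made. Let $X$ be a Brownian motion or an Ornstein--Uhlenbeck process with unit diffusion coefficient, and let $\lambda$ be $l$-Lipschitz with asymptotic slope $l$ in some direction. Among consistent estimators that evaluate the path at $n$ adaptively chosen times on average and are unbiased given the path, the least truncation bias is $\exp\{-(\gamma+o(1))n^3/(l^2T^3)\}$, where
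\[
\gamma=6\min_{0<u<1}u^{-3}\log^2(1-u)=22.97\ldots
\]
The lower bound also covers the pathwise bias of every consistent non-negative estimator based on point evaluations. The matching estimator does not need to know $l$. It samples the path along an explicit renewal process, for which we prove a sharp inequality on void probabilities. For the exponential intensity of single molecule microscopy, the optimal exponent has order $n\log^2n$ and we find its constant, while the truncated Poisson estimate has infinite mean.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
When the arrival times of the data form a Cox process driven by a diffusion $X$, the likelihood contains the factor
\begin{equation}\label{eq:Z}
Z(X)=\exp\Big(-\int_0^T\lambda(X_t)\,dt\Big).
\end{equation}
A particle filter may replace this factor by a random weight. The usual choice is the Poisson estimator \cite{wagner,bprf}, which needs the path at finitely many times and is unbiased given the path. It can be negative, however, and both resampling and particle MCMC \cite{adh} require non-negative weights.

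There are several responses to this difficulty. The generalised Poisson estimator of \cite{fpr} is positive and unbiased. It achieves this by simulating bounds on the whole trajectory through the construction of \cite{bpr}, and so uses more than point evaluations. In \cite{fprs}, estimates are accumulated until the weights become positive. The block-Poisson method \cite{quiroz} keeps the sign and tunes the probability of a negative value within a parametric family. Randomised multilevel methods give unbiased estimates of the filter itself for a wider class of diffusions \cite{ajr}. In the other direction, Jacob and Thiery \cite{jt} prove that unbiased estimates of $I$ with no known upper bound cannot in general be turned into a non-negative unbiased estimate of $e^{-I}$. Their theorem gives no rate.

Jin, Singh and Chopin \cite{jsc} split $[0,T]$ into steps of length $\Delta$, use a Poisson number of evaluations with mean $\eta$ in each step, and replace negative estimates by zero. The cost is $n=(1+\eta)T/\Delta$ evaluations on average. For Brownian motion, an $l$-Lipschitz intensity and their choice $\eta=\Delta l$, their Lemma~2 bounds the bias by $\exp\{-(1+o(1))n/(4T)\}$. A cubic exponent is also implicit in their work. If $\eta$ is held fixed, the bound that follows their Lemma~1 shows that a negative estimate has probability at most
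\begin{equation}\label{eq:jsc}
\exp\Big\{-\Big(\frac{\eta^2}{2(1+\eta)^3}-o(1)\Big)\frac{n^3}{l^2T^3}\Big\}.
\end{equation}
The best constant in \eqref{eq:jsc} is $2/27$, at $\eta=2$. We know of no earlier lower bound that quantifies how far other sampling designs, control variates or adaptive rules could improve these figures.

\subsection{Contributions}
We solve this problem on the logarithmic scale, including the constant. The estimators we consider see the path only through point evaluations, use $n$ of them on average, and converge in probability to $Z(X)$ as $n\to\infty$. They may be adaptive and randomised. The horizon $T$ is fixed, and $X$ belongs to a class of processes with unit diffusion coefficient that contains the Brownian and Ornstein--Uhlenbeck dynamics of \cite{jsc}.

Our first result is a lower bound (Theorem~\ref{thm:lower}). If $\lambda$ is Lipschitz and grows with slope $l$ along a ray, then no such estimator that is unbiased given the path has truncation bias below $\exp\{-(\gamma+o(1))n^3/(l^2T^3)\}$, where $\gamma=22.97\ldots$ The same bound holds for the pathwise bias of any such estimator that is non-negative.

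Our second and main result is that this bound is attained, by one estimator, for all $l$-Lipschitz intensities and all $l$ (Theorem~\ref{thm:upper}). The constant $\gamma$ is about $310$ times the best constant in \eqref{eq:jsc}. The central step is the construction of a point process whose probability of missing an arbitrary open set satisfies a sharp inequality (Theorem~\ref{thm:void}). We also deduce the least probability of a negative estimate under a bounded second moment, for which the constant is $2\gamma$ (Corollary~\ref{cor:sign}).

Finally, we treat the exponential intensity used in the microscopy application of \cite{jsc}. There the truncated Poisson estimate has infinite mean (Proposition~\ref{prop:infinite}), and the least pathwise bias is $\exp\{-(2\sigma^2/T+o(1))n\log^2n\}$, where $\sigma$ is the decay length of the intensity (Theorem~\ref{thm:exp}).

Section~\ref{sec:form} defines the class of estimators. Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:upper} the optimal estimator, and Section~\ref{sec:exp} the results for the exponential intensity. The longer proofs are in the Appendix.

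\section{Problem Formulation}\label{sec:form}

\subsection{Notation}
We write $z^\pm=\max(\pm z,0)$ and $y\wedge z=\min(y,z)$. The supremum norm of a path $x\in C([0,T],\R^d)$ is $\|x\|$, and $\W$ is Wiener measure started at a fixed point $x_0$. The energy of an absolutely continuous path $g$ is $\cE(g)=\frac12\int|g'_t|^2dt$. Set
\begin{equation}\label{eq:gamma}
c_*=\min_{0<u<1}\frac{-\log(1-u)}{u^{3/2}}=1.9567\ldots,\qquad \gamma=6c_*^2=22.97\ldots
\end{equation}
The derivative of this ratio has the sign of $y-1-\frac32\log y$, where $y=1/(1-u)$. The ratio therefore decreases up to its unique minimiser $u_*=0.5335\ldots$ and increases afterwards.

If $\mathcal P$ is a Poisson process of rate $\rho$ on a bounded interval and $y$ is a bounded measurable function, then
\begin{equation}\label{eq:poisson}
\E\prod_{\tau\in\mathcal P}\big(1+y(\tau)\big)=\exp\Big(\rho\int y(t)\,dt\Big).
\end{equation}
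Constants $C$ and $c$ are positive, do not depend on $n$, and may change from line to line.

\subsection{The state process and the estimators}
The intensity $\lambda:\R^d\to[0,\infty)$ is continuous. Throughout the paper, the law of $X$ is assumed to have a density $D$ with respect to $\W$ such that
\begin{equation}\label{eq:A}
D\in L^p(\W)\ \text{ for all }p<\infty,\qquad D(x)\geq\exp\{-C(1+\|x\|^2)\}.
\end{equation}
By Girsanov's theorem and It\^o's formula, this holds for Brownian motion with constant drift. It also holds for the process $dX_{i,t}=-\phi_i(X_{i,t}-\mu_i)dt+dW_{i,t}$ with $\phi_i>0$, for which $D$ is bounded. H\"older's inequality gives
\begin{equation}\label{eq:transfer}
\Pr(X\in A)\leq\|D\|_{L^p(\W)}\,\W(A)^{1-1/p},\qquad 1<p<\infty.
\end{equation}

A \emph{skeleton estimator} draws a random seed, independent of $X$, and then reads $X$ at a sequence of times. Each time, the decision to stop, and the output $\hZ$ are measurable functions of the seed and of the values read so far. These functions may depend on $\lambda$ and on the law of $X$. The number of evaluations is $N$. We assume that $\hZ$ is integrable, and write $m(x)$ for its mean when the path is $x$. The estimator is \emph{pathwise unbiased} if $m(X)=Z(X)$ almost surely.

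We measure bias and negativity together through the \emph{defect}
\[
\cD(\hZ)=\E|m(X)-Z(X)|+\E\hZ^-.
\]
If $\hZ$ is pathwise unbiased, the defect is the truncation bias $\E\hZ^+-\E Z(X)$. If $\hZ\geq0$, it is the \emph{pathwise bias}
\[
\sup_{|\varphi|\leq1}\big|\E\{\hZ\varphi(X)\}-\E\{Z(X)\varphi(X)\}\big|,
\]
that is, the error in the unnormalised law of the weighted path. The product of truncated estimates in \cite{jsc} is non-negative and has $m\geq Z$. Its defect is therefore exactly the bias bounded in \cite[Lemma~2]{jsc}.

A sequence $(\hZ_n)$ of skeleton estimators is \emph{admissible} if
\[
\E N_n\leq(1+o(1))n\qquad\text{and}\qquad \hZ_n\to Z(X)\ \text{ in probability}.
\]
Some accuracy requirement is necessary. Without one, we could run an estimator with a small probability $q$, divide its output by $q$, and return zero otherwise. This would reduce the cost at will and leave the defect unchanged.

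\section{A Lower Bound for the Truncation Bias}\label{sec:lower}

The argument hides a perturbation where the estimator is unlikely to look, as in the impossibility proof of \cite{jt}. Some interval of length about $uT/n$ is left unexamined with probability at least $1-u-o(1)$. Changing the path on that interval leaves a non-negative estimator with about a fraction $1-u$ of its mean, or more. If the change multiplies $Z$ by less than $1-u$, the estimator is biased at the new path. The probability of such paths is governed by the energy of the change.

\begin{lemma}\label{lem:bump}
Fix $u\in(0,1)$ and $0\leq\vartheta<1-u$, and divide $[0,T]$ into cells of length $h_n=T/\lceil n/u\rceil$. Let $g_n:[0,h_n]\to\R^d$ vanish at both endpoints and have finite energy, with $\cE(g_n)\to\infty$. Let $g_{n,j}$ be its translate to the $j$th cell, extended by zero. Suppose that for every $\rho$,
\[
\limsup_{n\to\infty}\ \max_j\sup_{\|x\|\leq\rho}\frac{Z(x+g_{n,j})}{Z(x)}\leq\vartheta.
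\]
Then every admissible sequence satisfies $\cD(\hZ_n)\geq\exp\{-(1+o(1))\cE(g_n)\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bump}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\lambda$ be Lipschitz, and suppose that for some unit vector $\nu$,
\begin{equation}\label{eq:slope}
\lim_{z\to\infty}\lambda(z\nu)/z=l>0.
\end{equation}
Then every admissible sequence satisfies
\[
\cD(\hZ_n)\geq\exp\Big\{-(\gamma+o(1))\frac{n^3}{l^2T^3}\Big\}.
\]
\end{theorem}
\begin{proof}
Take $u=u_*$, $K>-\log(1-u_*)$ and
\[
g_n(t)=\frac{6K\,t(h_n-t)}{l\,h_n^3}\,\nu,\qquad\text{so that}\qquad \int|g_n|=\frac Kl,\quad \cE(g_n)=\frac{6K^2}{l^2h_n^3}.
\]
Given $\rho$ and $l'<l$, there is a $C$ such that $\lambda(y+z\nu)-\lambda(y)\geq l'z-C$ for all $|y|\leq\rho$ and $z\geq0$. The ratio in Lemma~\ref{lem:bump} is then at most $\exp(-Kl'/l+Ch_n)$, so the lemma applies with $\vartheta=e^{-K}$. It gives
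\[
\liminf_{n\to\infty}n^{-3}\log\cD(\hZ_n)\geq-\frac{6K^2}{u_*^3\,l^2T^3}.
\]
Now let $K$ decrease to $-\log(1-u_*)$.
\end{proof}

Every non-constant convex Lipschitz intensity satisfies \eqref{eq:slope} with $l$ equal to its least Lipschitz constant. An example is $\lambda(x)=\lambda_0+l|x|$, the Cox model of \cite{fpr}.

\section{An Estimator that Attains the Bound}\label{sec:upper}

\subsection{Design of the evaluation times}
Theorem~\ref{thm:lower} uses a single excursion of the path. An optimal estimator has to cope with any number of excursions, of any widths $w_j$. At a given energy, their total area can be as large as a multiple of $(\sum_jw_j^3)^{1/2}$, and the probability of missing them all must be exponentially small in this quantity. Poisson times fail because they leave long gaps. A randomly shifted grid fails because it misses many periodically placed excursions as often as it misses one.

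Let $\xi$ be a standard exponential variable, let $L=\log8$, and define
\begin{equation}\label{eq:gap}
Y=\begin{cases}1+\xi,&\xi<L,\\ L,&\xi\geq L.\end{cases}
\end{equation}
Then $\E Y=\Pr(\xi<L)+\E(\xi\wedge L)=7/4$. Let $\Pi$ be the stationary renewal process on $\R$ with gaps distributed as $Y$. The rescaled process $\Pi_n=\frac4{7n}\Pi$ has intensity $n$.

\begin{theorem}\label{thm:void}
For every bounded open set $G\subset\R$ whose components have lengths $w_1,w_2,\ldots$,
\[
\Pr(\Pi_n\cap G=\emptyset)\leq\exp\Big\{-c_*\Big(\sum_j(nw_j)^3\Big)^{1/2}\Big\}.
\]
No stationary point process of intensity $n$ satisfies this inequality with a larger constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:void}.
\end{proof}

The proof uses three features of \eqref{eq:gap}. The gaps of $\Pi_n$ are at least $4/(7n)>u_*/n$, so an interval of the critical length never receives two points. The gaps are bounded above, so long intervals are always hit. Finally, removing the points that end a gap of length exactly $L$ leaves a process with gaps $1+\xi$, whose lack of memory controls unions of many intervals.

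\subsection{The estimator}
We describe the estimator for $T=1$ and write $f(t)=\lambda(X_t)$. For a general horizon it is applied to $f(t)=T\lambda(X_{Tt})$. Set
\[
k=\lceil\sqrt n\rceil,\qquad \varepsilon=n^{-1/5},\qquad M=kn^{12},\qquad \delta=n^{-6},\qquad q=n^{1/4}\delta^2,
\]
and $[t]_k=\lfloor kt\rfloor/k$. A coarse grid provides a tentative upper bound $U$ for $f$, with excess $\psi$:
\[
U(t)=f([t]_k)+3\varepsilon,\qquad \psi=(f-U)^+.
\]
Then $Z=Z_1Z_2$, where $Z_1=\exp(-\int f\wedge U)$ and $Z_2=\exp(-\int\psi)$. The factor $Z_1$ has a positive Poisson estimator, since its integrand has a known upper bound. The factor $Z_2$ equals one for most paths.

An \emph{inspection} draws a fresh copy of $\Pi_n$. It returns $1$ if
\begin{equation}\label{eq:inspect}
f\Big(\frac{i+1}k\Big)\leq f\Big(\frac ik\Big)+\varepsilon\quad(0\leq i<k),\qquad
f(\tau)\leq f([\tau]_k)+\varepsilon\quad(\tau\in\Pi_n\cap[0,1)),
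\end{equation}
and $0$ otherwise. Theorem~\ref{thm:void} will show that an inspection returns $1$ with probability at most $Z_2$, unless the path lies in a set as rare as the one found in Section~\ref{sec:lower}. Algorithm~\ref{alg:main} uses one inspection to estimate $Z_2$ from below, and occasionally adds an expensive estimate of the remainder. Randomised corrections of this kind are a standard way to remove bias \cite{rg,kettunen}. The purpose of the inspection is to make the correction non-negative.

\begin{algorithm}[t]
\DontPrintSemicolon
Evaluate $f(i/k)$ for $0\leq i\leq k$.\;
Draw a Poisson process $\mathcal P_1$ of rate $k$ on $[0,1)$ and set
\[F_1=e^{-\int U}\prod_{\tau\in\mathcal P_1}\Big(1+\frac{(U-f)^+(\tau)}k\Big).\]\;
Run one inspection and call its result $I$. Set $F_2=(1-\delta)I$.\;
With probability $1-q$, return $\hZ_n=F_1F_2$ and stop.\;
Evaluate $R=M^{-1}\sum_{j=0}^{M-1}\psi(j/M)$. Draw a Poisson process $\mathcal P_2$ of rate $M$ on $[0,1)$ and set
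\[\tilde Z=e^{-R}\prod_{\tau\in\mathcal P_2}\Big(1-\frac{\psi(\tau)-\psi([\tau]_M)}M\Big).\]\;
Set $J=1$ if $R=0$, and $J=\lceil n^{16}e^{2R}\rceil$ otherwise. Let $\bar I$ be the average of $J$ further inspections.\;
Add $q^{-1}\{\tilde Z-(1-\delta)\bar I\}$ to $F_2$ and return $\hZ_n=F_1F_2$.\;
\caption{Renewal estimator of $Z(X)$}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\lambda$ be non-negative and $l$-Lipschitz. For all large $n$, Algorithm~\ref{alg:main} is pathwise unbiased, with
\[
\E N_n\leq n+O(n^{3/4}),\qquad \E\big\{(\hZ_n/Z(X)-1)^2\big\}=O(n^{-1/4}),
\]
and
\begin{equation}\label{eq:beta}
\beta_n:=\E\big\{(1+\hZ_n^2)\,\I[\hZ_n<0]\big\}\leq\exp\Big\{-(\gamma-o(1))\frac{n^3}{l^2T^3}\Big\}.
\end{equation}
In particular, the sequence is admissible, and both $\cD(\hZ_n)$ and $\Pr(\hZ_n<0)$ are at most $\beta_n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
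\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} match whenever $\lambda$ is $l$-Lipschitz and satisfies \eqref{eq:slope}. Algorithm~\ref{alg:main} uses only the values of $f$, so ignorance of $l$ and of the drift costs nothing on this scale.

\subsection{The probability of a negative estimate}

\begin{corollary}\label{cor:sign}
Let $\lambda$ be $l$-Lipschitz and satisfy \eqref{eq:slope}. Every admissible, pathwise unbiased sequence with $\E\hZ_n^2=O(1)$ satisfies
\[
\Pr(\hZ_n<0)\geq\exp\Big\{-(2\gamma+o(1))\frac{n^3}{l^2T^3}\Big\},
\]
and some such sequence attains this bound.
\end{corollary}
\begin{proof}
The bound follows from Theorem~\ref{thm:lower} and $(\E\hZ_n^-)^2\leq\E(\hZ_n^2)\Pr(\hZ_n<0)$. To attain it, run Algorithm~\ref{alg:main}. For large $n$ we have $0<n\beta_n<1$. When the output is negative, divide it by $n\beta_n$ with probability $n\beta_n$, and replace it by zero otherwise. This preserves pathwise unbiasedness and admissibility, and adds at most $1/n$ to the second moment. A negative output now has probability at most $n\beta_n^2$.
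\end{proof}

\subsection{Further comments}
Pathwise unbiasedness is forced on a weight that is meant to work whatever the drift. Suppose that $\hZ$ is square integrable under $\W$ and has the correct mean when $X=x_0+W+g$, for every deterministic $g$ of finite energy with $g_0=0$. Then $m-Z$ is orthogonal in $L^2(\W)$ to every Cameron--Martin density. These densities span a dense subspace, so $m=Z$ almost everywhere.

The lower bounds do not apply to methods that simulate bounds on the trajectory, such as \cite{fpr}. Nor do they bound $|\E\hZ-\E Z(X)|$ for a non-negative estimator whose pathwise errors are designed to cancel under one particular law of $X$.

\section{The Single Molecule Model}\label{sec:exp}

In the microscopy example of \cite{jsc}, the photon rate decays exponentially with depth. It has the form
\begin{equation}\label{eq:exp}
\lambda(x)=\lambda_0\exp(\langle\nu,x\rangle/\sigma),\qquad \lambda_0,\sigma>0,\quad|\nu|=1.
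\end{equation}
This intensity is not Lipschitz, so the lemmas of \cite{jsc} do not cover it. Their estimate for one step $[0,\Delta]\subset[0,T]$ is
\[
E_1=e^{-\Delta\lambda(x_0)}\prod_{\tau\in\mathcal P}\Big(1+\frac\Delta\eta\big(\lambda(x_0)-\lambda(X_\tau)\big)\Big),
\]
where $\mathcal P$ is a Poisson process of rate $\eta/\Delta$ on $[0,\Delta]$.

\begin{proposition}\label{prop:infinite}
For the intensity \eqref{eq:exp}, $\E E_1^+=\infty$ for all $\eta>0$ and $0<\Delta\leq T$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

The divergence comes from extremely rare paths, so it does not conflict with the simulations reported in \cite{jsc}. It can be removed by clipping the intensity inside the product. Define
\begin{equation}\label{eq:clip}
\Lambda_n=\frac n{\log n}\max_{0\leq i\leq n}\lambda(X_{iT/n}),\qquad
\hZ_n=\prod_{\tau\in\mathcal P}\Big(1-\frac{\lambda(X_\tau)\wedge\Lambda_n}{\Lambda_n}\Big),
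\end{equation}
where $\mathcal P$ now has rate $\Lambda_n$ on $[0,T]$. This estimate lies in $[0,1]$.

\begin{theorem}\label{thm:exp}
For the intensity \eqref{eq:exp}, every admissible sequence satisfies
\[
\cD(\hZ_n)\geq\exp\Big\{-\Big(\frac{2\sigma^2}T+o(1)\Big)n\log^2n\Big\}.
\]
The sequence \eqref{eq:clip} is admissible and attains this bound.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\section{Conclusion}
For consistent weights built from point evaluations, we have found the exact exponential rate at which bias and negativity can vanish together, both for Lipschitz intensities that attain their slope at infinity and for exponential intensities. In each case the obstruction is a single excursion between evaluation times. In the Lipschitz case, the renewal design \eqref{eq:gap} ensures that several excursions are no more harmful than one.

The results are asymptotic in $n$ with $T$ fixed. Algorithm~\ref{alg:main} is designed to attain the exponent, and its correction step, although cheap on average, is too expensive to recommend as it stands. It remains to find a practical estimator with the same constant, and to treat state-dependent diffusion coefficients.

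\appendix

\section{Proof of Lemma~\ref{lem:bump}}\label{app:bump}

We first record a shift inequality. Let $A\subset\{\|x\|\leq\rho\}$ have $\W(A)>0$, and let $g$ have finite energy with $g_0=0$. The Cameron--Martin formula gives
\[
\W(A+g)=e^{-\cE(g)}\int_A\exp\Big(-\int g'\cdot dx\Big)\,\W(dx).
\]
The Wiener integral has variance $2\cE(g)$, so its mean conditional on $A$ is at most $\sqrt{2\cE(g)/\W(A)}$. By Jensen's inequality and \eqref{eq:A},
\begin{equation}\label{eq:shift}
\Pr(X\in A+g)\geq\W(A)\exp\Big\{-\cE(g)-\sqrt{2\cE(g)/\W(A)}-C\big(1+(\rho+\|g\|)^2\big)\Big\}.
\end{equation}

Replacing $\hZ_n$ by $\hZ_n^+$ preserves admissibility and does not increase the defect, so assume $\hZ_n\geq0$. Give the output $0$ to any run that does not stop. The mean $m_n(x)$ is then defined for every path $x$. Choose $\epsilon\in(0,1-u)$ with
\[
(1-\epsilon)(1-u-\epsilon)\geq\vartheta+2\epsilon.
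\]

The expected number of open cells that contain an evaluation is at most $\E N_n$. Hence there is a cell, with deterministic index $j_n$, that contains one with probability at most $u+o(1)$. Put $g=g_{n,j_n}$. Let $p_n(x)$ be the probability that the run on $x$ stops, makes no evaluation in this open cell, and returns at least $(1-\epsilon)Z(x)$. Since $Z>0$, admissibility gives $\E p_n(X)\geq1-u-o(1)$. It follows that
\[
\Pr\{p_n(X)\geq1-u-\epsilon\}\geq\epsilon-o(1).
\]
Choose $\rho$ with $\Pr(\|X\|>\rho)\leq\epsilon/3$, and set
\[
A_n=\{x:\|x\|\leq\rho,\ p_n(x)\geq1-u-\epsilon\}.
\]
For large $n$, $\Pr(X\in A_n)\geq\epsilon/2$. By \eqref{eq:transfer}, $\W(A_n)$ is bounded away from zero.

A run on $x$ that avoids the cell is identical to the run on $x+g$ with the same seed. All other runs on $x+g$ have non-negative output. For $x\in A_n$ and large $n$, therefore,
\[
m_n(x+g)-Z(x+g)\geq\{(1-\epsilon)(1-u-\epsilon)-\vartheta-\epsilon\}Z(x)\geq\epsilon\exp\Big(-T\max_{|y|\leq\rho}\lambda(y)\Big).
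\]
Thus $\cD(\hZ_n)\geq c\Pr(X\in A_n+g)$. Since $\|g\|^2\leq2h_n\cE(g)=o(\cE(g))$, the lemma follows from \eqref{eq:shift}.\qed

\section{Proof of Theorem~\ref{thm:void}}\label{app:void}

We work with the unscaled process $\Pi$, whose intensity is $4/7$ and whose law is invariant under reflection. Write
\[
V(G)=\Pr(\Pi\cap G=\emptyset),\qquad v(x)=V((0,x)).
\]
The \emph{age} at time $t$ is the time since the last point of $\Pi$. It is at least $x$ with probability $v(x)$. Define
\begin{gather*}
s=c_*(4/7)^{3/2}=0.8452\ldots,\qquad \ell=-\log(1-1/e)=0.4586\ldots,\\
a(x)=sx^{3/2},\qquad
b(x)=\begin{cases}-\log(1-x/e),&0<x\leq1,\\ \ell+x-1,&x\geq1.\end{cases}
\end{gather*}
Note that $s^2=0.7144\ldots$ For a finite union $G$ of disjoint open intervals with lengths $x_j$, put
\[
S(G)=\sum_ja(x_j)^2,\qquad B(G)=\sum_jb(x_j).
\]
By rescaling and monotone approximation, the inequality in the theorem reduces to
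\begin{equation}\label{eq:goal}
V(G)\leq\exp\big(-\sqrt{S(G)}\big)
\end{equation}
for such sets. We prove it by starting from the longest interval and adding the others. Four propositions are needed.

\begin{proposition}\label{prop:single}
Let $0<x<L+1$ and $H(x)=-\log v(x)$. Then $H(x)\geq a(x)$. Moreover, $H(x)^2-a(x)^2$ is at least $s^2$ if $a(x)^2\geq4.8$, and at least $2s^2$ if $a(x)^2\geq5.68$.
\end{proposition}
\begin{proof}
The tail $\Pr(Y>y)$ equals $1$ on $[0,1)$, $e^{1-y}$ on $[1,L)$, and $e^{1-y}-1/8$ on $[L,L+1]$. Since $v(x)=\frac47\int_x^\infty\Pr(Y>y)dy$,
\[
v(x)=1-\frac{4x}7\quad(x\leq1),\qquad v(x)=\frac{4e^{1-x}-1}7\quad(1\leq x\leq L).
\]
For $x\leq1$, the inequality $H\geq a$ is the definition of $c_*$.

We have $a'(x)\leq1.27\sqrt x$. On $(1,L)$,
\[
H'(x)=\frac4{4-e^{x-1}}\geq\frac4{4-x}\geq1.27\sqrt x,
\]
because $(4-x)\sqrt x\leq3.08$. On $(L,L+1)$ the tail is convex and vanishes at $L+1$, so
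\[
H'(x)\geq\frac2{L+1-x}\geq1.27\sqrt x,
\]
because $(L+1-x)\sqrt x\leq\sqrt L<1.45$ there. Hence $H-a$ is non-negative and non-decreasing on $[1,L+1)$, and so is $H^2-a^2$. Finally,
\[
a(1.88)^2<4.75,\quad H(1.88)^2>5.58,\qquad a(1.99)^2<5.64,\quad H(1.99)^2>7.11.\qedhere
\]
\end{proof}

From now on we write
\[
v_*=v(L)=\frac{e-2}{14}=0.05130\ldots
\]
A \emph{rod process released at $z$} has its first point at $z+\xi_1$ and subsequent gaps $1+\xi_2,1+\xi_3,\ldots$, where the $\xi_i$ are independent standard exponentials. Thus points arrive at rate one, except during a dead period of length one after each point.

Given $G$, define $h=0$ outside $G$. At a point of $G$ at distance $x$ from the left end of its component, let $h=1/(e-x)$ if $x\leq1$, and $h=1$ otherwise. Then $h\leq1$ and $\int h=B(G)$. Since $1/(e-x)$ is increasing on $[0,1]$,
\begin{equation}\label{eq:dead}
\int_z^{z+1}h\leq B(G)\wedge\ell\qquad\text{whenever }z\notin G.
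\end{equation}
The constant $1/e$ in the next proof is also the critical intensity of Shearer's point process on the line, whose relation to hard rods is studied in \cite{ht}.

\begin{proposition}\label{prop:rod}
A rod process released at $z$ avoids $G$ with probability at most $\exp(-\int_z^\infty h)$.
\end{proposition}
\begin{proof}
Let $Q(t)$ be the probability of no point in $G\cap(-\infty,t]$. It suffices to show, for each component $(\alpha,\alpha+x)$, that $Q$ decreases across it by a factor at most $\exp(-\int h)$, the integral being over the part of the component to the right of $z$. If $\alpha\leq z$, the factor is $e^{-(\alpha+x-z)^+}$, and we use $h\leq1$.

Let $\alpha>z$, take $t\in(\alpha,\alpha+x\wedge1)$, and put $t'=\max(t-1,z)\leq\alpha$. Whatever the history up to $t'$, any current dead period ends by time $t$. The first point after $t'$ therefore has conditional density at least $1/e$ at $t$. So the event that the first point in $G$ falls at $t$ has density at least $Q(t')/e\geq Q(\alpha)/e$. Integration gives
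\[
Q(\alpha+x\wedge1)\leq Q(\alpha)\Big(1-\frac{x\wedge1}e\Big).
\]
If $x>1$ and there is no point in $(\alpha,\alpha+1]$, then no dead period is in progress at $\alpha+1$. The rest of the component contributes the factor $e^{-(x-1)}$. In both cases $Q(\alpha+x)\leq Q(\alpha)e^{-b(x)}$.
\end{proof}

\begin{proposition}\label{prop:step}
Let $K$ and $G$ be finite unions of bounded open intervals, with $K$ empty or entirely on one side of $G$. Put $B=B(G)$. Then
\begin{equation}\label{eq:crude}
V(K\cup G)\leq V(K)\,e^{-(B-\ell)^+}.
\end{equation}
If the component of $K$ nearest to $G$ has length at least $1$, or if $G$ is a single interval of length at most $1$, then also
\begin{equation}\label{eq:fine}
V(K\cup G)\leq e^{-B}\big\{V(K)+(e^{B\wedge\ell}-1)v_*\big\}.
\end{equation}
\end{proposition}
\begin{proof}
After a reflection and a translation, $K\subset(-\infty,0)$ and $G\subset(0,\infty)$, with $\sup K=0$ if $K$ is not empty.

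Call a point of $\Pi$ \emph{regular} if the gap before it is not $L$. The distance from any point to the next regular point is $1+jL+\xi'$. Here $j$ takes the value $i\geq0$ with probability $\frac78\,8^{-i}$, and $\xi'$ is an independent exponential variable conditioned to be less than $L$. Since $e^{-L}=1/8$, the sum $jL+\xi'$ is a standard exponential variable. The regular points after a point at $z$ thus form a rod process released at $z+1$.

Condition on $\Pi\cap(-\infty,0]$, and let $y$ be the age at $0$. Suppose first that $y<L$. A gap then exceeds $y$ if and only if the distance to the next regular point does. Consequently the regular points after $0$ form a rod process released at $(1-y)^+$. By Proposition~\ref{prop:rod} and \eqref{eq:dead}, the conditional probability of avoiding $G$ is at most $e^{-B+B\wedge\ell}$. It is at most $e^{-B}$ if $1\leq y<L$.

Suppose next that $y\geq L$. The next point $A$ is exponential, conditioned to be less than $L+1-y$. Its hazard rate $\rho$ satisfies $\rho\geq1\geq h$ on its support. By Proposition~\ref{prop:rod} and \eqref{eq:dead}, the conditional probability of avoiding $G$ is at most
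\[
\E\Big\{\I[A\notin G]\,e^{-\int_{A+1}^\infty h}\Big\}\leq e^{-B+B\wedge\ell}\,\E\Big\{\I[A\notin G]\,e^{\int_{G\cap(0,A)}\rho}\Big\}.
\]
The last expectation equals
\[
\int_{(0,L+1-y)\setminus G}\rho(t)\exp\Big(-\int_{(0,t)\setminus G}\rho\Big)dt\leq1.
\]
This proves \eqref{eq:crude}. If $K\supset(-1,0)$, avoiding $K$ forces $y\geq1$ almost surely. As $\Pr(y\geq L)=v_*$, we obtain \eqref{eq:fine} in this case.

Finally, let $G$ be one interval of length $x\leq1$, and let $t\in G$. Given a history up to $t-1$ with age less than $L$, the next regular point has density at least $1/e$ at $t$. A point at $t$ excludes all points from $(t-1,t)$. Hence the event that $\Pi$ avoids $K$ and has a point at $t$ has density at least
\[
e^{-1}\Pr\big(\Pi\text{ avoids }K\cap(-\infty,t-1],\ \text{the age at }t-1\text{ is less than }L\big)\geq e^{-1}(V(K)-v_*).
\]
There is at most one point in $G$, so $V(K\cup G)\leq V(K)-(x/e)(V(K)-v_*)$. This is \eqref{eq:fine}, since $e^{-B}=1-x/e$ and $B\leq\ell$.
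\end{proof}

\begin{proposition}\label{prop:add}
In the setting of Proposition~\ref{prop:step}, suppose that $V(K)\leq e^{-H}$ and that every component of $G$ has length $x_j<L+1$ with $a(x_j)\leq H$. Put $S=S(G)$.
\begin{enumerate}[(i)]
\item If $H^2\leq6.4$ and \eqref{eq:fine} holds, then $V(K\cup G)\leq\exp(-\sqrt{H^2+S})$.
\item If $H^2\geq6.4$, then $V(K\cup G)\leq\exp(-\sqrt{H^2+S-s^2})$. The term $s^2$ may be omitted if $S\geq1.6$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $1/e<u_*$, the ratio $b(x)/x^{3/2}$ decreases on $(0,1]$. On $[1,L+1]$, the function $b(x)-\ell x^{3/2}$ is concave and is non-negative at both endpoints. Also $(\ell+x-1)/x^3$ decreases for $x\geq1$. Therefore
\begin{equation}\label{eq:b}
b\geq(\ell/s)\,a\ \text{ on }(0,L+1],\qquad b(x)/x^3\ \text{ decreases on }(0,\infty).
\end{equation}

(i) Put $\pi=v_*e^H<1$ and $A=\sum_ja(x_j)$. By \eqref{eq:fine},
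\[
-\log V(K\cup G)\geq H+B-\log\{1+\pi(e^{B\wedge\ell}-1)\}.
\]
The right side is non-decreasing in $B$, and $B\geq\ell A/s$. The function $z\mapsto\log\{1+\pi(e^z-1)\}$ is convex and vanishes at zero. Its value at $\ell$ is
\[
\Gamma(H)=\log\Big(1+\frac{v_*e^H}{e-1}\Big).
\]
Since $S\leq A(A\wedge H)$, it is enough to prove that
\begin{equation}\label{eq:F}
F(A):=\frac{\ell A}s+H-\sqrt{H^2+A(A\wedge H)}\ \geq\ \Gamma(H)\Big(\frac As\wedge1\Big).
\end{equation}
Both for $A\leq H$ and for $A\geq H$, the square root is at most $H+(\sqrt2-1)A$. Hence $F(A)\geq0.128A$. The function $\Gamma$ is increasing and convex, with
\[
\Gamma(s)<0.07,\qquad \Gamma(\sqrt{6.4})<0.319.
\]
So $\Gamma(H)\leq0.128\max(H,s)$, which proves \eqref{eq:F} if $H\leq s$ or $A\geq H$.

Suppose that $H>s$ and $A<H$. On $[0,H]$ the function $F$ is concave, with $F(0)=0$ and $F(H)\geq\Gamma(H)$. It remains only to check that $F(s)\geq\Gamma(H)$. Now $F(s)=\ell+H-\sqrt{H^2+s^2}$ is concave in $H$. It exceeds $0.108$ at $H=s$ and $0.321$ at $H=\sqrt{6.4}$. It therefore dominates the convex function $\Gamma$ between these points.

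(ii) Put $y=(B-\ell)^+$ and $t=(\sum_jx_j^3)^{1/3}$, so that $S=s^2t^3$. By \eqref{eq:crude}, we must show that $2Hy+y^2-S$ is at least $-s^2$, and is non-negative when $S\geq1.6$. This is immediate for $t\leq1$.

Let $1\leq t\leq2$. By \eqref{eq:b}, $B\geq b(t)$, so $y\geq t-1$ and
\[
2Hy+y^2-S\geq P(t):=5.05(t-1)+(t-1)^2-s^2t^3.
\]
The polynomial $P$ is concave on $[1,2]$, with $P(1)=-s^2$, $P(1.3)>0.03$ and $P(2)>0.3$. Since $S\geq1.6$ implies $t>1.3$, both claims follow.

Let $t\geq2$. Set $z=\max(2,\max_jx_j)$ and $r=(t/z)^3\geq1$. Then $a(z)\leq H$, and $B\geq rb(z)$ by \eqref{eq:b}. On $[2,L+1]$ we have $z-1\geq(\sqrt2-1)a(z)$, because the difference is concave and is positive at both endpoints. Hence
\[
y\geq r(z-1)\geq(\sqrt2-1)\,r\,a(z)\geq(\sqrt{1+r}-1)\,a(z).
\]
It follows that $2Hy+y^2\geq2a(z)y+y^2\geq r\,a(z)^2=S$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:void}}
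We prove \eqref{eq:goal}. Let $G_0$ be a longest component of $G$, let $w$ be its length, and put $a_0=a(w)$. If $w\geq L+1$, then $V(G)=0$. Assume that $w<L+1$.

Suppose that $w\leq1$ and $S(G)\leq6.4$. Start from $K=G_0$ and $H=a_0$, as allowed by Proposition~\ref{prop:single}. Add the other components one at a time, working outwards from $G_0$. Proposition~\ref{prop:add}(i) applies at each step and yields \eqref{eq:goal}.

Suppose that $w\leq1$ and $S(G)>6.4$. By \eqref{eq:b}, $B(G)\geq(\ell/s^2)S(G)\geq0.64\,S(G)$. Then \eqref{eq:crude} with $K=\emptyset$ gives $-\log V(G)\geq0.64\,S(G)-\ell\geq\sqrt{S(G)}$.

Now suppose that $w>1$. Let $G_1$ and $G_2$ be the parts of $G$ on the two sides of $G_0$, labelled so that $S_1=S(G_1)\leq S_2=S(G_2)$. Starting from $K=G_0$, add $G_1$ and then $G_2$. At both steps the nearest component of $K$ is $G_0$, so \eqref{eq:fine} holds. By Proposition~\ref{prop:add}, step $i$ replaces $H^2$ by $H^2+S_i$, with a possible loss of $s^2$. There is no loss if $H^2\leq6.4$ before the step, or if $S_i\geq1.6$. Proposition~\ref{prop:single} justifies the following starting values.
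\begin{itemize}
\item If $a_0^2\leq4.8$, start from $H^2=a_0^2$. The first step has no loss. Neither has the second, since either $a_0^2+S_1\leq6.4$ or $S_2\geq S_1>1.6$.
\item If $4.8<a_0^2\leq5.68$, start from $H^2=a_0^2+s^2<6.4$. Only the second step can lose $s^2$.
\item If $a_0^2>5.68$, start from $H^2=a_0^2+2s^2$. Each step loses at most $s^2$.
\end{itemize}
In every case $H\geq a_0$ throughout, and the final value of $H^2$ is at least $a_0^2+S_1+S_2=S(G)$. This proves \eqref{eq:goal}.

For the last assertion, a stationary point process of intensity $n$ misses an interval of length $u_*/n$ with probability at least $1-u_*=\exp(-c_*u_*^{3/2})$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Replacing $X_t$ by $X_{Tt}/\sqrt T$ and $\lambda(x)$ by $T\lambda(\sqrt Tx)$ preserves \eqref{eq:Z} and \eqref{eq:A}, and changes the Lipschitz constant to $lT^{3/2}$. We may thus take $T=1$. For the analysis, define $\tilde Z$, $J$ and $\bar I$ whether or not the algorithm computes them. Put $r(t)=\psi(t)-\psi([t]_M)$.

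\subsection*{Mean, cost and variance}
Given $X$, the variables $F_1>0$ and $F_2$ are independent, and $J$ is fixed. Both $I$ and $\bar I$ have conditional mean $p(X):=\Pr(I=1\mid X)$. By \eqref{eq:poisson}, $F_1$ and $\tilde Z$ have conditional means $Z_1$ and $Z_2$. Hence $\E(F_2\mid X)=Z_2$, and the estimator is pathwise unbiased.

Let $\omega$ be $l$ times the largest oscillation of $X$ over a cell $[i/k,(i+1)/k]$. The reflection principle and \eqref{eq:transfer} give
\[
\Pr(\omega>z)\leq Ck\,e^{-ckz^2}.
\]
So $\Pr(\omega>\varepsilon)$ decays faster than any power of $n$, and for each fixed $\theta$, $\E e^{\theta\omega^2}$ is bounded for large $n$. The quantities $\psi$, $|r|$ and $R$ are at most $\omega$, and $(U-f)^+\leq\omega+3\varepsilon$.

On $\{\omega\leq\varepsilon\}$ we have $\psi=0$ and $I=\bar I=\tilde Z=J=1$. Therefore
\[
\E J\leq1+n^{16}\,\E\{e^{2\omega}\I[\omega>\varepsilon]\}=1+o(1),
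\]
and
\[
\E N_n\leq2k+1+n+q(2M+n\E J)=n+O(n^{3/4}).
\]

Formula \eqref{eq:poisson} also gives
\begin{equation}\label{eq:second}
\E(F_1^2\mid X)\leq Z_1^2\,e^{(\omega+3\varepsilon)^2/k},\qquad \E(\tilde Z^2\mid X)\leq Z_2^2\,e^{\omega^2/M}.
\end{equation}
Since $|F_2|\leq(2+|\tilde Z|)/q$ and $e^{-\omega}\leq Z_2\leq1$, for every path
\begin{equation}\label{eq:rough}
\E\{(\hZ_n/Z)^2\mid X\}\leq Cq^{-2}e^{C\omega^2}.
\end{equation}
On $\{\omega\leq\varepsilon\}$, the variable $F_2$ equals $1-\delta+\delta/q$ with probability $q$, and $1-\delta$ otherwise. On that event the left side of \eqref{eq:rough} is at most
\[
e^{16\varepsilon^2/k}(1+\delta^2/q)=1+O(n^{-1/4}).
\]
By \eqref{eq:rough} and the Cauchy--Schwarz inequality, the event $\{\omega>\varepsilon\}$ contributes less than any power of $n$ to $\E(\hZ_n/Z)^2$. As $\E(\hZ_n/Z)=1$, this proves the variance bound.

\subsection*{A set of good paths}
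Choose $C_0$ so that the compact set
\[
\mathcal H=\{y:\ y_0=x_0,\ |y_t-y_{t'}|\leq C_0|t-t'|^{0.49}\text{ for all }t,t'\}
\]
has $\W(\mathcal H)\geq1/2$, and let
\[
\mathcal G_n=\{y+g:\ y\in\mathcal H,\ g_0=0,\ \cE(g)\leq\gamma n^3/l^2\}.
\]
We use the following form of the Gaussian isoperimetric inequality \cite{borell}. If $\W(A)\geq1/2$, then the set $A+\{g:g_0=0,\ \cE(g)\leq z\}$ has Wiener measure at least $\Phi(\sqrt{2z})\geq1-e^{-z}$, where $\Phi$ is the standard normal distribution function. Thus
\begin{equation}\label{eq:borell}
\W(\mathcal G_n^c)\leq\exp(-\gamma n^3/l^2).
\end{equation}
In the next two steps we fix a path $X=y+g\in\mathcal G_n$ and take $n$ large. All bounds are uniform over $\mathcal G_n$.

\subsection*{An inspection underestimates $Z_2$}
We claim that
\begin{equation}\label{eq:under}
p(X)\leq Z_2.
\end{equation}
If the first condition in \eqref{eq:inspect} fails, then $p(X)=0$. Suppose that it holds. On the cell $[t_i,t_{i+1}]$, where $t_i=i/k$, define
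\[
\tilde f(t)=\lambda(y_{t_i}+g_t),\qquad \varphi(t)=\big(\tilde f(t)-f(t_i)-2\varepsilon\big)^+.
\]
On this cell $|f-\tilde f|\leq lC_0k^{-0.49}\leq\varepsilon$. It follows that $\psi\leq\varphi$, that $f(t)>f(t_i)+\varepsilon$ wherever $\varphi(t)>0$, and that $\varphi$ vanishes at both ends of the cell. The pieces therefore form an absolutely continuous function on $[0,1]$ with $|\varphi'|\leq l|g'|$. An inspection returns $0$ if one of its points falls in $G=\{\varphi>0\}$.

On a component of $G$ with length $w_j$ and midpoint $z_j$, integration by parts gives
\[
\int\varphi=\int(z_j-t)\varphi'(t)\,dt\leq\Big(\frac{w_j^3}{12}\int(\varphi')^2\Big)^{1/2}.
\]
Sum over the components and use the Cauchy--Schwarz inequality. Since $\int_0^1(\varphi')^2\leq2\gamma n^3=12c_*^2n^3$,
\[
\int_0^1\psi\leq\int_0^1\varphi\leq c_*\Big(\sum_j(nw_j)^3\Big)^{1/2}.
\]
Theorem~\ref{thm:void} now gives $p(X)\leq\Pr(\Pi_n\cap G=\emptyset)\leq\exp(-\int\psi)$, which is \eqref{eq:under}.

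\subsection*{The correction is rarely negative}
Since $k$ divides $M$, the function $U$ is constant on each cell $[j/M,(j+1)/M)$. On that cell,
\[
|r|\leq lC_0M^{-0.49}+l\int_{j/M}^{(j+1)/M}|g'|.
\]
Also $\int_0^1|g'|\leq Cn^{3/2}$ and $M\geq n^{12.5}$. Hence $\int|r|=o(\delta)$, and
\begin{equation}\label{eq:Z2}
Z_2\leq(1+\delta/4)e^{-R}.
\end{equation}

The numbers of points of $\mathcal P_2$ in these cells are independent Poisson variables of mean one. By Chernoff's bound, their sum is at most $2M$ and their maximum is at most $n^4$, outside an event of probability at most $e^{-cn^4}$. When both bounds hold,
\[
\frac1M\sum_{\tau\in\mathcal P_2}|r(\tau)|\leq2lC_0M^{-0.49}+\frac{Cn^{11/2}}M=o(\delta),
\]
and so $\tilde Z\geq(1-\delta/4)e^{-R}$.

If $R=0$, this already gives $\tilde Z\geq(1-\delta)\bar I$. If $R>0$, Hoeffding's inequality gives $\bar I\leq p(X)+\delta e^{-R}/4$ outside an event of probability at most $e^{-n^4/8}$. By \eqref{eq:under} and \eqref{eq:Z2}, we then have
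\[
(1-\delta)\bar I\leq(1-\delta)(1+\delta/2)e^{-R}\leq\tilde Z.
\]
In either case the correction in the last line of the algorithm is non-negative. We have shown that
\begin{equation}\label{eq:good}
\Pr(F_2<0\mid X)\leq e^{-cn^4}\qquad\text{for }X\in\mathcal G_n.
\end{equation}

\subsection*{Proof of \eqref{eq:beta}}
On $\mathcal G_n$ we have $\omega\leq Cn^{3/2}\leq M$. Thus $\E(F_1^2\mid X)\leq e^{Cn^3}$ by \eqref{eq:second}, and by \eqref{eq:poisson},
\[
\E(\tilde Z^4\mid X)\leq\exp\big\{M\big((1+\omega/M)^4-1\big)\big\}\leq e^{15\omega}.
\]
Conditional independence, the Cauchy--Schwarz inequality and \eqref{eq:good} give, on $\mathcal G_n$,
\[
\E\{\hZ_n^2\,\I[\hZ_n<0]\mid X\}\leq\E(F_1^2\mid X)\,\E(F_2^4\mid X)^{1/2}\Pr(F_2<0\mid X)^{1/2}\leq e^{-cn^4}.
\]
Good paths therefore contribute at most $e^{-cn^4}$ to $\beta_n$.

For the other paths, use $Z\leq1$, \eqref{eq:rough}, H\"older's inequality and \eqref{eq:transfer}. For each fixed $\theta\in(0,1)$ and large $n$, their contribution is at most $C_\theta\,q^{-2}\,\W(\mathcal G_n^c)^{\theta}$. Apply \eqref{eq:borell} and let $\theta$ increase to $1$.\qed

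\section{Proofs for the exponential intensity}\label{app:exp}

\subsection*{Proof of Proposition~\ref{prop:infinite}}
By \eqref{eq:poisson},
\begin{align*}
\E(|E_1|\mid X)&=\exp\Big\{-\Delta\lambda(x_0)-\eta+\int_0^\Delta\Big|\frac\eta\Delta+\lambda(x_0)-\lambda(X_t)\Big|dt\Big\}\\
&\geq e^{-2\Delta\lambda(x_0)-2\eta}\exp\Big(\int_0^\Delta\lambda(X_t)dt\Big).
\end{align*}
Since $\E(E_1\mid X)>0$, we have $\E(E_1^+\mid X)\geq\frac12\E(|E_1|\mid X)$.

For $z\geq1$, apply \eqref{eq:shift} with $A=\{\|x-x_0\|\leq1\}$ and $g_t=(z+1)\{(2t/\Delta)\wedge1\}\nu$. With probability at least $e^{-Cz^2}$, we have $\langle\nu,X_t-x_0\rangle\geq z$ throughout $[\Delta/2,\Delta]$. Hence
\[
\E E_1^+\geq c\exp\Big\{\frac\Delta2\lambda(x_0)e^{z/\sigma}-Cz^2\Big\},
\]
which tends to infinity with $z$.\qed

\subsection*{Proof of Theorem~\ref{thm:exp}}
Fix $u\in(0,1)$ and $\epsilon>0$. In Lemma~\ref{lem:bump}, let $g_n$ be the symmetric tent in the direction $\nu$ with height $(1+\epsilon)\sigma\log n$. Then
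\[
\cE(g_n)=\frac{2(1+\epsilon)^2\sigma^2\log^2n}{h_n}.
\]
The tent exceeds $(1+\epsilon/2)\sigma\log n$ on a fixed fraction of its cell. Adding it to a path with $\|x\|\leq\rho$ increases $\int\lambda$ by at least $c\,h_n(n^{1+\epsilon/2}-1)$, which tends to infinity. The lemma thus applies with $\vartheta=0$. Letting $u\uparrow1$ and $\epsilon\downarrow0$ proves the lower bound.

Now consider \eqref{eq:clip}. By \eqref{eq:A}, $\E e^{\|X\|/\sigma}<\infty$, so
\[
\E N_n\leq n+1+T\,\E\Lambda_n=(1+o(1))n.
\]
Write $f_n(t)=\lambda(X_t)\wedge\Lambda_n$. Formula \eqref{eq:poisson} gives
\[
m_n(X)=\exp\Big(-\int_0^Tf_n\Big),\qquad \E(\hZ_n^2\mid X)=m_n(X)^2\exp\Big(\frac1{\Lambda_n}\int_0^Tf_n^2\Big).
\]
For each path, $\Lambda_n\to\infty$. The conditional mean is therefore eventually $Z(X)$, and the conditional variance tends to zero. So the sequence is admissible.

The defect is at most $\Pr\{\sup_t\lambda(X_t)>\Lambda_n\}$. On this event there is a grid cell in which $\langle\nu,X\rangle$ exceeds both of its endpoint values by at least $z_n=\sigma\log(n/\log n)$. Under $\W$, the formula for the maximum of a Brownian bridge bounds the probability of this by $n\exp(-2z_n^2n/T)$. Inequality \eqref{eq:transfer}, with $p$ arbitrarily large, completes the proof.\qed

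\begin{thebibliography}{99}

\bibitem{ajr} M.~Alvarez, A.~Jasra and H.~Ruzayqat (2023). Unbiased and multilevel methods for a class of diffusions partially observed via marked point processes. arXiv:2311.09875.

\bibitem{adh} C.~Andrieu, A.~Doucet and R.~Holenstein (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72, 269--342.

\bibitem{bpr} A.~Beskos, O.~Papaspiliopoulos and G.~O. Roberts (2008). A factorisation of diffusion measure and finite sample path constructions. \emph{Methodol. Comput. Appl. Probab.} 10, 85--104.

\bibitem{bprf} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts and P.~Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 333--382.

\bibitem{borell} C.~Borell (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

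\bibitem{fpr} P.~Fearnhead, O.~Papaspiliopoulos and G.~O. Roberts (2008). Particle filters for partially observed diffusions. \emph{J. R. Stat. Soc. B} 70, 755--777.

\bibitem{fprs} P.~Fearnhead, O.~Papaspiliopoulos, G.~O. Roberts and A.~Stuart (2010). Random-weight particle filtering of continuous time processes. \emph{J. R. Stat. Soc. B} 72, 497--512.

\bibitem{ht} C.~Hofer-Temmel (2015). Shearer's point process and the hard-sphere model in one dimension. arXiv:1504.02672.

\bibitem{jt} P.~E. Jacob and A.~H. Thiery (2015). On nonnegative unbiased estimators. \emph{Ann. Statist.} 43, 769--784.

\bibitem{jsc} R.~Jin, S.~S. Singh and N.~Chopin (2022). De-biasing particle filtering for a continuous time hidden Markov model with a Cox process observation model. arXiv:2206.10478.

\bibitem{kettunen} M.~Kettunen, E.~d'Eon, J.~Pantaleoni and J.~Nov\'ak (2021). An unbiased ray-marching transmittance estimator. \emph{ACM Trans. Graph.} 40(4).

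\bibitem{quiroz} M.~Quiroz, M.-N. Tran, M.~Villani, R.~Kohn and K.-D. Dang. The block-Poisson estimator for optimally tuned exact subsampling MCMC. arXiv:1603.08232.

\bibitem{rg} C.-H. Rhee and P.~W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.

\bibitem{wagner} W.~Wagner (1987). Unbiased Monte Carlo evaluation of certain functional integrals. \emph{J. Comput. Phys.} 71, 21--33.

\end{thebibliography}

\end{document}
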